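# Stabilized λ-models: What Value-Aware Learning Converges to in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic latent models trained with a value-aware loss are usually stabilized by a second loss, which pulls the prediction toward the encoded next state. The two losses are known to disagree in stochastic environments, but the value function that results from their compromise has not been identified. We identify it for a fixed encoder in the limit of small time steps. With stabilizer weight $\beta$, learning converges to the solution of a Bellman equation whose noise term is multiplied by $|\nabla V|^2/(\beta+|\nabla V|^2)$. The agent therefore ignores noise wherever its own value estimate is flat. For smooth, nondegenerate value functions we determine the exact order of the bias in every dimension. For sparse rewards the effect is severe. The learned value vanishes outside a small neighborhood of the goal, and in dimension $d$ a goal visited with small frequency $\nu$ is valued as if its frequency were of order $\nu^{3-2/d}$. This exponent is the same for every $\beta>0$.

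## 1 Introduction

Value-aware model learning asks a model to predict the value of the next state correctly and leaves the rest of the prediction free (Farahmand et al., 2017; Farahmand, 2018; Grimm et al., 2020). This freedom allows a deterministic model to serve in a stochastic environment. Voelcker et al. (2023) prove that, on a compact connected state space, some deterministic prediction always has exactly the expected next value, and that the IterVAML loss selects such a prediction.

Their algorithm, λ-IterVAML, also uses a latent self-prediction loss for stability, as do related methods (Ye et al., 2021; Hansen et al., 2022). That loss is minimized by the mean next state, whose value is generally not the mean next value. Voelcker et al. (2023, Appendix A.4) point out the resulting bias, and Voelcker et al. (2025) observe that it disappears for value functions that are affine in the latent state. Neither work describes what is learned otherwise. The difficulty is a feedback loop: the value estimate determines the compromise between the losses, which determines the next value estimate.

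**Research question:** (a) Which value function does the stabilized algorithm converge to? (b) How fast does its bias vanish with the weight of the stabilizer? (c) Which problems remain badly affected when that weight is small?

**Contributions:** We prove that alternating model and value updates converge, as the time step shrinks, to the unique solution of a degenerate Bellman equation (Proposition 1). The result covers control and state-dependent, possibly degenerate noise.

We then analyze this equation. For smooth evaluation problems the bias has order $\sqrt\beta$ in dimension one, $\beta\log^2(1/\beta)$ in dimension two, and $\beta\log(1/\beta)$ above that (Proposition 2). For a small goal region we determine, up to constants, how far its value spreads and what long-run reward the agent assigns to it (Proposition 3). The resulting decisions can lose almost all of the optimal return (Corollary 1). Finally, we show that rewards also have finite range at any fixed time step (Proposition 4).

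## 2 Background

**Reinforcement Learning:** We fix a bijective encoder and identify states with their latent codes. The state space is the torus $\mathbb R^d/\mathbb Z^d$. Functions on it are periodic functions on $\mathbb R^d$, and predictions and distances are taken in $\mathbb R^d$. The action set is finite. For a time step $h$, action $a$ yields reward $h\,r_a(x)$ and next state
$$x'=x+h\,b_a(x)+\sqrt h\,\sigma_a(x)\,\xi .$$
The noise $\xi$ has mean zero, identity covariance and finite third moment. The coefficients $b_a,\sigma_a$ are Lipschitz, $r_a$ is continuous, and the discount factor is $\gamma=1-\rho h$ with $\rho>0$. We write
$$m_a(x)=x+hb_a(x),\qquad P_aV(x)=\mathbb E[V(x')\mid x,a],\qquad L_aV=\tfrac12\operatorname{tr}(\sigma_a\sigma_a^\top\nabla^2V).$$
As $h\to0$, the true optimal value converges to the viscosity solution $V^*$ of $\rho V=\max_a\{r_a+b_a\cdot\nabla V+L_aV\}$ (Barles & Souganidis, 1991). Policy evaluation is the case of one action.

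### 2.1 The stabilized model loss

For a prediction $z$, we add the one-step IterVAML loss and the self-prediction loss with weight $\beta>0$. Up to a term independent of $z$, the expected loss $\mathbb E[(V(z)-V(x'))^2+\beta|z-x'|^2]$ equals
$$\big(V(z)-P_aV(x)\big)^2+\beta\,|z-m_a(x)|^2. \tag{1}$$
Voelcker et al. (2023) use $\beta=1$.

### 2.2 Value learning

Start from any continuous $V_0$. Given $V_k$, let $f_k(x,a)$ be any global minimizer of (1), chosen measurably and compatibly with the period. The value update is
$$W_{k+1}(x)=\max_a\big\{h\,r_a(x)+\gamma V_k(f_k(x,a))\big\},\qquad V_{k+1}=K_\eta*W_{k+1}. \tag{2}$$
The minimizer can jump as $x$ varies, so the target $W_{k+1}$ need not be continuous. We fit it by local averaging (Gordon, 1995), with the probability density $K_\eta(y)\propto e^{-|y|/\eta}$. The bandwidth satisfies
$$h/\eta\to0\quad\text{and}\quad\eta^2/h\to0\qquad\text{as }h\to0,$$
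for example $\eta=h^{3/4}$. The second condition makes the averaging negligible compared with the noise of one transition.

## 3 The Bellman equation of a stabilized model

To see what to expect, replace $V(z)$ in (1) by its linearization at $m=m_a(x)$, with gradient $p$. The minimizer then satisfies
$$V(z)=V(m)+g_\beta(p)\,\big(P_aV(x)-V(m)\big),\qquad g_\beta(p)=\frac{|p|^2}{\beta+|p|^2}.$$
A deterministic model can account for noise only by moving its prediction up or down the slope of $V$. On a gentle slope it must move far, and the stabilizer resists this.

Define
$$H_\beta[\psi]=\max_a\big\{r_a+b_a\cdot\nabla\psi+g_\beta(\nabla\psi)\,L_a\psi\big\},$$
and set $g_0\equiv1$, so that $V^*$ solves $\rho V=H_0[V]$. A bounded upper semicontinuous $u$ is a *subsolution* of $\rho V=H_\beta[V]$ if $\rho u(x)\le H_\beta[\psi](x)$ whenever $\psi$ is $C^2$ and $u-\psi$ has a local maximum at $x$. *Supersolutions* are defined symmetrically, and a *viscosity solution* is both.

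**Proposition 1.** *For every $\beta>0$, the equation*
$$\rho V=\max_a\Big\{r_a+b_a\cdot\nabla V+\frac{|\nabla V|^2}{\beta+|\nabla V|^2}\,L_aV\Big\} \tag{3}$$
*has a unique periodic viscosity solution $V^\beta$. For any initialization and any choice of minimizers, the iterates (2) satisfy*
$$\lim_{h\to0}\ \limsup_{k\to\infty}\ \|V_k-V^\beta\|_\infty=0 .$$

All proofs are in Appendix A. The main task in this one is to justify the linearization, since the iterates have no a priori gradient bound that is uniform in $h$.

Equation (3) retains the true drift and weakens the noise. It also depends on the units of the reward: up to rescaling $V$, multiplying all rewards by $c>0$ has the same effect as dividing $\beta$ by $c^2$.

## 4 Analysis of the stabilization bias

### 4.1 Smooth value functions

For any fixed problem, the bias disappears as $\beta\to0$. The speed is determined by the critical points of the value function, where $g_\beta=0$ for every $\beta>0$.

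**Proposition 2.** *(i) In every environment of Section 2, $V^\beta\to V^*$ uniformly as $\beta\to0$.*

*(ii) Suppose there is one action, $\sigma=I$, and $V^*$ is $C^3$ with an invertible Hessian at each critical point. Then, as $\beta\to0$,*
$$\|V^\beta-V^*\|_\infty=\begin{cases}\Theta(\sqrt\beta), & d=1,\\ \Theta(\beta\log^2(1/\beta)), & d=2,\\ \Theta(\beta\log(1/\beta)), & d\ge3.\end{cases}$$

The lower bound holds in every environment that meets the assumptions of (ii). The constants depend on the environment.

### 4.2 Sparse rewards

A sparse reward produces a value function that is nearly flat everywhere. Consider one action with $b=0$ and $\sigma=I$. Write $B(s)$ for the ball of radius $s$ around the origin of the torus, and let $r$ be continuous with
$$\mathbf 1_{B(\delta/2)}\le r\le\mathbf 1_{B(\delta)}.$$
The true value is positive everywhere. As $\rho\to0$, $\rho V^*$ converges uniformly to the long-run reward $\nu=\int r$, which has order $\delta^d$.

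**Proposition 3.** *There are constants $c,C>0$, depending only on $d$, such that the following holds whenever $\delta\le c\min(1,\sqrt\beta)$.*

*(i) Let $R_*=\delta^{1-2/(3d)}(\beta\rho^3)^{-1/(6d)}$. If $C\delta\le R_*\le c$, then $V^\beta>0$ on $B(cR_*)$ and $V^\beta=0$ outside $B(CR_*)$.*

*(ii) For all sufficiently small $\rho$,*
$$c\,\delta^{3d-2}\le\rho V^\beta\le C\,\delta^{3d-2}\quad\text{everywhere.}$$

For fixed $\beta$ and $\rho$, the conditions of (i) hold for all small $\delta$, and $R_*\to0$. Outside a shrinking neighborhood of the goal, both the learned value and its gradient are zero.

By (ii), the learned long-run reward has order $\nu^{3-2/d}$. This is the correct order only in dimension one. It is $\nu^2$ in the plane, and the exponent approaches three in high dimension. Reducing $\beta$ changes how small the goal must be for this law to apply, but changes neither its exponent nor its constants. With one action, (3) is invariant under $(r,V)\mapsto(-r,-V)$, so rare hazards are underestimated in the same way.

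The error also changes decisions.

**Corollary 1.** *Let $d\ge2$, fix $\beta>0$, and let $\delta$ be sufficiently small. Add an action "wait", with $b=0$, $\sigma=0$ and constant reward $r_0=\delta^{2d-1}$. For every $\rho>0$, outside a closed ball of radius $O(\delta^{(d-1)/(3d-2)})$ we have $V^\beta=r_0/\rho$, and waiting is the unique maximizer in (3). For all sufficiently small $\rho$, waiting forever earns only an $O(\delta^{d-1})$ fraction of the optimal return.*

## 5 Finite range at a fixed time step

Rewards have finite range even without the small-step limit, the averaging in (2), or exact minimization of the loss.

**Proposition 4.** *Consider a Markov chain on $\mathbb R^d$ with $\mathbb E[x'\mid x]=x$ and $\mathbb E[(x_1'-x_1)^2\mid x]\le\sigma^2$. Let $\gamma\in(0,1)$ and $|r|\le r_{\max}$, with $r(x)=0$ whenever $x_1>0$. Suppose a bounded measurable $V$ and a model $f$ satisfy $V=r+\gamma V\circ f$. Suppose also that, at every $x$, the loss (1) of $f(x)$ is at most that of the mean prediction $x$. Then*
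$$V(x)=0\quad\text{whenever}\quad x_1\ge R:=\frac{2\sqrt{\sigma r_{\max}}}{\beta^{1/4}(1-\gamma)^{3/4}}.$$

This applies to any bounded fixed point of the unsmoothed algorithm. It includes Gaussian noise, under which the rewarded region can be reached from every state in one step.

## 6 Related work

**Value-aware models and auxiliary losses:** The closest works are Voelcker et al. (2023, 2025), which identify the conflict between the two losses. Wan et al. (2019) show that predicting the mean suffices for linear value functions. Tang et al. (2023) and Voelcker et al. (2024) study the features learned by self-prediction in linear settings. The linearization in Section 3 is the one used by Voelcker et al. (2022) to construct a gradient-weighted model loss.

Error propagation arguments such as those of Farahmand (2018) bound the value error through the model error. For bounded noise, the intermediate value theorem bounds the one-step error of (1) by $O(\sqrt{\beta h})$. Dividing by $1-\gamma$ gives a bound that diverges as $h\to0$. To our knowledge, neither the limit (3) nor matching bounds on the bias were known.

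**Viscosity limits of value iteration:** We use the method of half-relaxed limits as in Barles & Souganidis (1991), which Munos (2000) applied to reinforcement learning. Their convergence theorem assumes a monotone update. We cannot use it directly, because raising $V$ near the mean next state can offer the model a cheaper prediction of lower value. Lemma 2 takes the place of monotonicity.

**Degenerate elliptic equations:** For small gradients and isotropic noise, the noise term in (3) behaves like $|\nabla V|^2\Delta V$. Such operators are studied by Birindelli & Demengel (2004) and Imbert & Silvestre (2013). From the latter we borrow the device of adding a kink to a test function to keep its gradient nonzero. Regions where solutions vanish identically, called dead cores, are a known feature of such equations (Araújo et al., 2016; da Silva et al., 2021), and radial barriers are a standard tool for them. Our contribution is to derive the equation from the learning algorithm and to determine the sizes in Propositions 2–4.

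## 7 Conclusions

A deterministic value-aware model with a self-prediction loss accounts for only the fraction $|\nabla V|^2/(\beta+|\nabla V|^2)$ of the effect of noise. Lowering $\beta$ removes this bias on any fixed problem. However, for every fixed weight and $d\ge2$, sufficiently rare rewards and hazards are underestimated by an arbitrarily large factor. Evaluations of these methods should therefore include sparse events that are reached through noise.

Our results concern the one-step population loss with a fixed encoder, and we have not tested them with neural networks. A learned encoder may reduce the bias by rescaling the latent space or by making the value function closer to affine. Whether training does so remains open, as does the extension to multi-step losses.

## A Proofs and mathematical details

Lemmas 1–3 are used for Proposition 1, and Lemma 4 for Proposition 2. Two standard facts about viscosity solutions are stated in Section A.2. Unnumbered constants $c,C$ may change from line to line.

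**Lemma 1.** *Let $U$ be bounded and continuous, and let $z$ minimize $J_\mu(z)=(U(z)-\mu)^2+\beta|z-m|^2$.*

*(i) $U(z)$ lies between $U(m)$ and $\mu$.*

*(ii) If $\mu'>\mu$ and $z'$ minimizes $J_{\mu'}$, then $U(z)\le U(z')$.*

**Proof:** For (i), assume by symmetry that $U(m)\le\mu$. If $U(z)<U(m)$, then $m$ has smaller loss than $z$. If $U(z)>\mu$, some point of the segment $[m,z)$ has value $\mu$, and that point has smaller loss.

For (ii), adding $J_\mu(z)\le J_\mu(z')$ and $J_{\mu'}(z')\le J_{\mu'}(z)$ gives $(\mu'-\mu)(U(z')-U(z))\ge0$. ∎

**Lemma 2 (Consistency).** *Let $\psi$ be smooth and periodic. If $V_{k-1},V_k\le\psi+h^2$ everywhere, then*
$$V_{k+1}\le\psi+h\,(H_\beta[\psi]-\rho\psi)+o(h).$$
*If $V_{k-1},V_k\ge\psi-h^2$, the reverse inequality holds. The error is uniform in $x$, in $k$, and over $\psi$ with bounded $C^3$ norm.*

**Proof:** Taylor's theorem gives
$$\psi(m_a)=\psi+h\,b_a\cdot\nabla\psi+O(h^2),\qquad P_a\psi=\psi(m_a)+hL_a\psi+O(h^{3/2}). \tag{4}$$

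*Step 1: a gradient bound.* Lemma 1(i) applied to $V_{k-1}$, together with (4), shows that $W_k\le\psi+C_1h$. Thus $D=\psi+C_1h-W_k$ is nonnegative. Since $|\nabla K_\eta|\le K_\eta/\eta$ almost everywhere, $V_k$ is $C^1$ and
$$|\nabla(K_\eta*D)|\le(K_\eta*D)/\eta.$$
The kernel is symmetric, so convolution changes $\psi$ and $\nabla\psi$ by $O(\eta^2)=o(h)$. Hence
$$|\nabla V_k-\nabla\psi|\le\frac{\psi-V_k+Ch}{\eta}. \tag{5}$$

*Step 2: the model's prediction.* Fix $x$ and $a$, and put
$$m=m_a(x),\qquad p=\nabla\psi(x),\qquad g=g_\beta(p),\qquad \mu=P_a\psi(x)+2h^2.$$
Let $z$ minimize $J_\mu$ with $U=V_k$, and let $v=V_k(z)$. Because $\mu>P_aV_k(x)$, Lemma 1(ii) gives $V_k(f_k(x,a))\le v$. We claim that
$$v\le(1-g)\,\psi(m)+g\mu+O(h^2/\eta). \tag{6}$$

This is immediate if $v\le\min(\psi(m),\mu)$, so assume otherwise. Lemma 1(i) gives $v\le\max(\psi(m)+h^2,\mu)$. Thus $v=\psi(m)+O(h)$ and $\mu-v=O(h)$. By (5),
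$$|\nabla V_k(z)-\nabla\psi(z)|\le C\,(h+|z-m|)/\eta.$$
The first-order condition at $z$ is $\beta(z-m)=(\mu-v)\nabla V_k(z)$. It follows that
$$\beta|z-m|\le Ch+C(h/\eta)\,|z-m|.$$
Since $h/\eta\to0$, we obtain $|z-m|=O(h)$, and then $\nabla V_k(z)=p+O(h/\eta)$. Using the first-order condition again,
$$v\le\psi(z)+h^2=\psi(m)+(\mu-v)\,|p|^2/\beta+O(h^2/\eta).$$
Solving for $v$ proves (6).

*Step 3: the value update.* Since $h^2/\eta=o(h)$, (4) and (6) give $W_{k+1}\le\psi+h(H_\beta[\psi]-\rho\psi)+o(h)$. Convolution changes the right side by $o(h)$, because $\eta^2=o(h)$ and $H_\beta[\psi]$ is uniformly continuous.

The estimates for each action are symmetric under a change of sign, and the maximum over actions preserves inequalities in both directions. This gives the reverse statement. ∎

**Lemma 3 (Comparison).** *Let $\beta\ge0$. If $u$ is a periodic subsolution and $v$ a periodic supersolution of $\rho V=H_\beta[V]$, then $u\le v$.*

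**Proof:** Take $x,y,X,Y$ from Fact 1 and let $p=\alpha(x-y)$. Applying its matrix inequality to the columns of $\sigma_a(x)$ and $\sigma_a(y)$ gives
$$\operatorname{tr}(\sigma_a\sigma_a^\top(x)X)-\operatorname{tr}(\sigma_a\sigma_a^\top(y)Y)\le C\alpha|x-y|^2.$$
Also $(b_a(x)-b_a(y))\cdot p\le C\alpha|x-y|^2$. The two viscosity inequalities contain the same factor $g_\beta(p)\in[0,1]$. Subtracting them yields
$$\rho\max(u-v)\le\rho\,(u(x)-v(y))\le\max_a|r_a(x)-r_a(y)|+C\alpha|x-y|^2.$$
The right side tends to zero as $\alpha\to\infty$. ∎

For small $\ell>0$, define
$$\omega(s)=\frac{\ell^2}{\ell^2+s^2},\qquad\Psi(s)=\int_s^1t^{1-d}\int_0^t\tau^{d-1}\omega(\tau)\,d\tau\,dt.$$
As a function of $y$ with $s=|y|$, $\Psi$ is smooth and $\Delta\Psi=-\omega$. Let $e=e(\ell)$ be $\ell$ for $d=1$, $\ell^2\log^2(1/\ell)$ for $d=2$, and $\ell^2\log(1/\ell)$ for $d\ge3$.

**Lemma 4.** *On $[0,1]$ we have $0\le-\Psi'(s)\le s$ and $0\le\Psi\le Ce$. For each $\kappa>0$ we have $|\Psi'|\le\kappa\omega+C_\kappa e$. For each fixed $s\in(0,1]$ and all sufficiently small $\ell$, $\Psi(0)-\Psi(s)\ge c_d\,s\,e$.*

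**Proof:** The first bound follows from $0\le\omega\le1$. The function $-\Psi'(s)$ equals $\ell\arctan(s/\ell)$ for $d=1$ and $\frac{\ell^2}{2s}\log(1+s^2/\ell^2)$ for $d=2$. For $d\ge3$ it lies between constant multiples of $s\omega(s)$. Integration gives the bounds on $\Psi$.

It remains to bound $|\Psi'|$ by $\kappa\omega+C_\kappa e$. For $d=1$, $|\Psi'|\le Ce$. Otherwise $|\Psi'|\le Cs\omega\Lambda$, with $\Lambda=\log(1/\ell)$ for $d=2$ and $\Lambda=1$ for $d\ge3$. Now use $Cs\omega\Lambda\le\kappa\omega+C_\kappa s^2\omega\Lambda^2$ and $s^2\omega\le\ell^2$. ∎

### A.1 Main propositions

**Proof of Proposition 1:** Let $\|r\|=\max_a\|r_a\|_\infty$. From (2),
$$\|V_{k+1}\|_\infty\le\|W_{k+1}\|_\infty\le h\|r\|+\gamma\|V_k\|_\infty,$$
so $\limsup_k\|V_k\|_\infty\le\|r\|/\rho$. For fixed $h$, the bound $|\nabla V_k|\le\|W_k\|_\infty/\eta$ makes the iterates with $k\ge1$ uniformly Lipschitz. Hence $u_h=\limsup_kV_k$ is continuous, and $\sup_{j\ge k}V_j$ decreases to $u_h$ uniformly by Dini's theorem.

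Let $\overline u(x)=\limsup_{h\to0,\,y\to x}u_h(y)$. To show that $\overline u$ is a subsolution, it suffices to consider a smooth periodic $\psi$ for which $\overline u-\psi$ has a strict global maximum, equal to zero, at $x_0$. By Fact 2, along a sequence $h\to0$ the function $u_h-\psi$ attains its maximum $c_h\to0$ at a point $x_h\to x_0$.

For all large $k$ we have $V_k\le\psi+c_h+h^2$. Apply Lemma 2 to $\psi+c_h$ and take the upper limit in $k$ at $x_h$. Since $u_h(x_h)=\psi(x_h)+c_h$, this gives
$$0\le H_\beta[\psi](x_h)-\rho\,(\psi(x_h)+c_h)+o(1).$$
Therefore $\rho\overline u(x_0)\le H_\beta[\psi](x_0)$.

The same argument, starting from $\liminf_kV_k$, produces a supersolution $\underline u\le\overline u$. Lemma 3 forces $\underline u=\overline u$, so this function is a continuous solution, and it is unique by the same lemma. On the compact torus, equality of the two limits implies that $\limsup_kV_k$ and $\liminf_kV_k$ converge to it uniformly as $h\to0$. The uniform convergence from Dini's theorem then gives the claim. ∎

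**Proof of Proposition 2(i):** Let $\overline u(x)=\limsup_{\beta\to0,\,y\to x}V^\beta(y)$, which is bounded by $\|r\|/\rho$. We show that it is a subsolution for $H_0$. It suffices to test with a quadratic $\psi$ such that $\overline u-\psi$ has a strict local maximum at $x_0$. By Fact 2,
$$\rho\overline u(x_0)\le\max_a\{r_a+b_a\cdot\nabla\psi+gL_a\psi\}(x_0)$$
for some $g\in[0,1]$, with $g=1$ if $\nabla\psi(x_0)\ne0$. The latter conclusion extends to non-strict maxima by adding a small quadratic to $\psi$. If $\nabla^2\psi$ is positive semidefinite, we may also replace $g$ by 1.

In the remaining case, $\nabla\psi(x_0)=0$ and $\nabla^2\psi$ has a unit eigenvector $n$ with negative eigenvalue. As $t\downarrow0$, the function $\overline u-\psi+t|n\cdot(x-x_0)|$ has local maxima $x_t\to x_0$ with $\overline u(x_t)\to\overline u(x_0)$. Orient $n$ so that $n\cdot(x_t-x_0)\ge0$. Then $\psi-t\,n\cdot(x-x_0)$ is a test function at $x_t$, and its derivative there along $n$ is at most $-t$. The inequality therefore holds at $x_t$ with $g=1$, and we let $t\to0$.

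Symmetrically, the lower limit is a supersolution for $H_0$. By Lemma 3 both limits equal $V^*$. ∎

**Proof of Proposition 2(ii):** Suppose $V^\beta-V^*-w$ has a local maximum at $x$, with $w$ of class $C^2$ near $x$. Put $g=g_\beta(\nabla V^*+\nabla w)$. Subtracting the equation of $V^*$ from the subsolution inequality gives, at $x$,
$$\rho\,(V^\beta-V^*)\le b\cdot\nabla w+\tfrac g2\Delta w-\tfrac{1-g}2\Delta V^*. \tag{7}$$
At a local minimum the inequality is reversed.

*Upper bound.* There are finitely many critical points $x_i$. Choose $s_0\in(0,1/4)$ and $c_0>0$ so that the balls of radius $2s_0$ around them are disjoint and $|\nabla V^*(x_i+y)|\ge c_0|y|$ in each ball. We also require $\Delta V^*\ge c_0$ in the balls around local minima.

Set $n_i=0$ at a local minimum. At every other critical point, let $n_i$ be a unit eigenvector of the Hessian with negative eigenvalue. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|y|\le1$ and to 0 for $|y|\ge2$. Fix a small $\varepsilon>0$ independent of $\beta$, put $\ell=\sqrt\beta/\varepsilon^3$, and define
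$$w(x_i+y)=\varepsilon\,\zeta(y/s_0)\,\Psi(|y|)-\varepsilon^2\ell\,|n_i\cdot y|\,\zeta(y/\ell),$$
with $w=0$ outside the balls. Then $\|w\|_\infty\le Ce$.

Let $x$ maximize $V^\beta-V^*-w$. We show that the right side of (7) is at most $Ce$ for small $\beta$.

If $x$ is at distance at least $s_0$ from every critical point, then $\nabla w$ and $\Delta w$ are $O(e)$ by Lemma 4. Since $|\nabla V^*|$ is bounded below there, $1-g=O(\beta)$, and the bound follows.

Otherwise $x=x_i+y$ with $s=|y|<s_0$. Orient $n_i$ so that $n_i\cdot y\ge0$, and drop the absolute value in $w$. This can only increase $w$ and leaves $w(x)$ unchanged, so (7) applies to the resulting smooth function.

The second term of $w$ is supported in $s\le2\ell$, where $\omega\ge1/5$. Its gradient is $O(\varepsilon^2\ell)$ and its Laplacian is $O(\varepsilon^2)$. With Lemma 4, for small $\varepsilon$ we get
$$b\cdot\nabla w\le\varepsilon\omega/8+Ce,\qquad-2\varepsilon\le\Delta w\le-\varepsilon\omega/2.$$
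The right side of (7) is therefore at most
$$Ce-\varepsilon\omega/8-\tfrac{1-g}2\,(\Delta V^*+\Delta w). \tag{8}$$
If $x_i$ is a local minimum, the last term is nonpositive. Otherwise there are two cases.

- If $s\ge\ell$, then $|\nabla V^*+\nabla w|\ge c_0s-\varepsilon s-C\varepsilon^2\ell\ge c_0s/2$. Hence $1-g\le C\varepsilon^6\omega$.
- If $s<\ell$, then $n_i\cdot\nabla V^*\le C\ell^2$ and $n_i\cdot\nabla\Psi\le0$. Hence $n_i\cdot(\nabla V^*+\nabla w)\le-\varepsilon^2\ell/2$ for small $\ell$, and $1-g\le4\varepsilon^2\le8\varepsilon^2\omega$.

In both cases the last term of (8) is $O(\varepsilon^2\omega)$, which is absorbed by $-\varepsilon\omega/8$ when $\varepsilon$ is small. Thus
$$V^\beta-V^*\le Ce/\rho+2\|w\|_\infty=O\big(e(\sqrt\beta)\big)$$
everywhere. Replacing $r$ by $-r$ bounds $V^*-V^\beta$.

*Lower bound.* Now take $\ell=\sqrt\beta$, and let $E=\|V^\beta-V^*\|_\infty$, which tends to zero. Let $s$ denote the distance to a global maximizer of $V^*$. There is $c_1>0$ such that $\Delta V^*\le-4c_1$ on $\{s\le s_1\}$ for every sufficiently small $s_1$. On this ball put
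$$w=\varepsilon\Psi+Qs^2,\qquad Q=M(E+e),$$
where $\varepsilon\le1$ and $M$ will be chosen independently of $s_1$ and $\beta$.

For small $\beta$ we have $Q\le\min(1,c_1)$. Then $|\nabla V^*+\nabla w|\le Cs$, so $1-g\ge c_2\omega$ for a constant $c_2>0$. If $4\|b\|_\infty s_1\le1$, Lemma 4 also gives
$$|b\cdot\nabla w|\le\varepsilon\omega/2+C_2e+Q/2.$$
Neither $c_2$ nor $C_2$ depends on $\varepsilon$, $M$ or $s_1$.

Suppose $V^\beta-V^*-w$ has an interior minimum. The reverse of (7), together with $2c_1(1-g)\ge c_1c_2\omega+Q(1-g)$, gives
$$\rho E\ge b\cdot\nabla w-\varepsilon\omega/2+gQd+2c_1(1-g)\ge(c_1c_2-\varepsilon)\,\omega+Q/2-C_2e.$$
This is impossible for $\varepsilon=\min(1,c_1c_2)$ and $M>2\max(\rho,C_2)$. The minimum is therefore on the boundary. Comparing it with the value at the center gives
$$2E+M(E+e)s_1^2\ge\varepsilon\,(\Psi(0)-\Psi(s_1))\ge\varepsilon c_ds_1e.$$
Fix $s_1$ so small that $Ms_1^2\le\min(1,\varepsilon c_ds_1/2)$. Then $E\ge\varepsilon c_ds_1e/6$ for all small $\beta$. ∎

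**Proof of Proposition 3:** Put $N=3d-2$. We use radial functions $w(s)=\int_s^\infty q$, where $s=|x|$ and the slope $q\ge0$ is continuous with compact support. Wherever $q$ is differentiable,
$$\Delta w=-s^{1-d}(s^{d-1}q)',\qquad q^2\Delta w=-\tfrac13\,s^{1-N}(s^{N-1}q^3)'. \tag{9}$$
Write $g=g_\beta(\nabla w)$. We always have $g\le q^2/\beta$, and $g\ge q^2/(2\beta)$ when $q^2\le\beta$. In particular, for $s\le\sqrt\beta/\kappa$,
$$q=(\kappa\beta s)^{1/3}\quad\Longrightarrow\quad\kappa N/12\le-\tfrac g2\Delta w\le\kappa N/6. \tag{10}$$

Our barriers are $C^1$ and piecewise $C^2$. The points where they are not $C^2$ are handled as follows.

- Where $\nabla w=0$, every test function has $g=0$, so the viscosity inequality only compares $\rho$ times the barrier with $r$.
- At the origin, $w(0)-w(s)$ is a positive multiple of $s^{4/3}$. No $C^2$ function touches it from below, so the supersolution condition is vacuous.
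- On a junction sphere with $q>0$, the Hessian of a test function is bounded in the required direction by either one-sided Hessian of $w$. The inequality follows by continuity from that side.

*Upper bound in (i).* Let $F=\delta^{d-1}(12\beta\delta)^{1/3}$ and $R^d=F/\sqrt{\beta\rho}$. Then $R$ is a constant multiple of $R_*$, and the hypotheses give $\delta<R<1/4$. Take
$$q(s)=\begin{cases}(12\beta s)^{1/3},&s\le\delta,\\ Fs^{1-d},&\delta\le s\le R,\\ \sqrt{\beta\rho}\,(2R-s)_+,&s\ge R.\end{cases}$$
On the first piece, $r+\frac g2\Delta w\le0$ by (10). On the second, $r=0$ and $\Delta w=0$. On the third, $r=0$, $\Delta w\le\sqrt{\beta\rho}$ and $g\le\rho(2R-s)_+^2$, so $\frac g2\Delta w\le\rho w$.

Thus $w$ is a supersolution, and zero is a subsolution. Lemma 3 gives $0\le V^\beta\le w$, so $V^\beta$ vanishes outside $B(2R)$.

*Lower bound in (i).* Let $t=\delta/2$, $F_0=t^{d-1}(3\beta t/N)^{1/3}$ and $R^d=F_0/\sqrt{2\beta\rho}$. Again $R$ is a constant multiple of $R_*$, with $\delta<R<1/4$. Take
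$$q(s)=\begin{cases}(3\beta s/N)^{1/3},&s\le t,\\ Fs^{1-d}(1-s/R)_+,&s\ge t,\end{cases}\qquad F=\frac{F_0}{1-t/R}.$$
The slope is largest at $t$, so $q^2\le\beta$. For $t<s<R$ we have $\Delta w=Fs^{1-d}/R$, and hence
$$w\le\tfrac12FRs^{1-d}(1-s/R)^2,\qquad\tfrac g2\Delta w\ge\frac{F^3s^{3-3d}(1-s/R)^2}{4\beta R}.$$
Since $F^2\ge2\beta\rho R^{2d}$, these bounds give $\rho w\le\frac g2\Delta w$.

For $s<t$, (10) gives $r+\frac g2\Delta w\ge1/2$. Using $\beta\rho^3\delta^4=(\delta/R_*)^{6d}$, we also have
$$\rho w(0)\le\rho Rq(t)\le C(\delta/R_*)^{2d-1},$$
which is at most $1/2$ once $R_*/\delta$ is large enough. Thus $w$ is a subsolution, and $V^\beta\ge w>0$ for $s<R$.

*Part (ii).* For $t<R$, put $\theta=(t/R)^N$ and take
$$q(s)^3=\kappa\beta\,\big(\min(s,t^Ns^{1-N})-\theta s\big)_+ .$$
This slope vanishes for $s\ge R$, and $q^2\le\beta$ if $t\le\sqrt\beta/\kappa$. By (9),
$$q^2\Delta w=\tfrac13\kappa\beta N\,(\theta-\mathbf 1_{s<t})\qquad\text{for }0<s<R,\ s\ne t.$$

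For the upper bound, take $t=\delta$, $\kappa=24$, and any $R\le1/3$ with $\theta\le1/2$. Then $\frac g2\Delta w\le-1$ for $s<\delta$, and $\frac g2\Delta w\le4N\theta$ elsewhere. Hence
$$w+4N\theta/\rho\quad\text{is a supersolution.} \tag{11}$$
With $R=1/3$, this gives $\rho V^\beta\le4N(3\delta)^N+\rho w(0)$.

For the lower bound, take $t=\delta/2$, $\kappa=3/N$ and $R=\sqrt d$. Then $r+\frac g2\Delta w$ is at least $1/2$ for $s<t$, and at least $\theta/4$ for $t<s<R$. So $w-w(0)+\theta/(4\rho)$ is a subsolution in the ball $\{s<R\}$ of $\mathbb R^d$.

Take the maximum of its translates by $\mathbb Z^d$. At each point this maximum is attained by a nearest lattice point, which lies within distance $\sqrt d/2<R$. The maximum is therefore a periodic subsolution, and
$$\rho V^\beta\ge\tfrac14\big(\delta/(2\sqrt d)\big)^N-\rho w(0).$$
Neither choice of $w$ depends on $\rho$, so both bounds in (ii) follow for small $\rho$. ∎

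**Discussion:** The exponent $3d-2$ comes from (9). On radial functions, $|\nabla V|^2\Delta V$ is a divergence with respect to the weight $s^{3d-3}$. The agent thus weighs a ball by the volume it would have in dimension $3d-2$.

**Proof of Corollary 1:** In (11), choose $R=\delta(4N/r_0)^{1/N}=O(\delta^{(d-1)/N})$, so that $4N\theta=r_0$. Since $w\ge0$, the function $w+r_0/\rho$ also satisfies the supersolution inequality for waiting. The constant $r_0/\rho$ is a subsolution. By Lemma 3, $V^\beta=r_0/\rho$ for $s>R$. There the expression in (3) equals $r_0$ for waiting and $0$ for moving.

The true optimal value is at least the value of always moving, which exceeds $\nu/(2\rho)$ for small $\rho$. Waiting therefore earns at most the fraction $2r_0/\nu=O(\delta^{d-1})$ of it. ∎

**Proof of Proposition 4:** Let
$$A=\frac{\sqrt{\beta(1-\gamma)}}{4\sigma},\qquad U(x)=A\,(R-x_1)_+^2 .$$
Then $AR^2=r_{\max}/(1-\gamma)\ge\sup|V|$. Since $U$ depends only on $x_1$ and its derivative is $2A$-Lipschitz,
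$$PU-U\le A\sigma^2,\qquad U(z)-U(x)\le2\sqrt{AU(x)}\,|z-x|+A|z-x|^2 .$$

Suppose $M=\sup(V-U)>0$. For $0<\varepsilon<M$, choose $x$ with $V(x)-U(x)\ge M-\varepsilon$. Then $x_1>0$, so $r(x)=0$. With $z=f(x)$,
$$t:=V(z)-V(x)=\tfrac{1-\gamma}{\gamma}V(x)\ge(1-\gamma)\max\big(U(x),\,M-\varepsilon\big).$$
From $V\le U+M$ we get
$$G:=PV(x)-V(x)\le A\sigma^2+\varepsilon,\qquad t\le U(z)-U(x)+\varepsilon.$$
The assumption on the loss reads $(G-t)^2+\beta|z-x|^2\le G^2$, so $|z-x|^2\le2(A\sigma^2+\varepsilon)t/\beta$. Combining these bounds and dividing by $t$ gives
$$1\le2\sqrt{\frac{2A(A\sigma^2+\varepsilon)}{\beta(1-\gamma)}}+\frac{2A(A\sigma^2+\varepsilon)}{\beta}+\frac{\varepsilon}{(1-\gamma)(M-\varepsilon)} .$$
As $\varepsilon\to0$, the right side tends to $\sqrt2/2+(1-\gamma)/8<1$, a contradiction. Hence $V\le U$. The same argument applied to $(-r,-V)$ gives $|V|\le U$, and $U$ vanishes for $x_1\ge R$. ∎

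### A.2 Results from Crandall, Ishii & Lions (1992)

**Fact 1** (Lemma 3.1 and Theorem 3.2). *Let $u$ and $-v$ be bounded, periodic and upper semicontinuous, and let $(x,y)$ maximize $u(x)-v(y)-\frac\alpha2|x-y|^2$. Then $\alpha|x-y|^2\to0$ as $\alpha\to\infty$. There are symmetric matrices $X,Y$ such that $(\alpha(x-y),X)$ lies in the closed second-order superjet of $u$ at $x$, $(\alpha(x-y),Y)$ lies in the closed second-order subjet of $v$ at $y$, and*
$$z^\top Xz-z'^\top Yz'\le3\alpha|z-z'|^2\qquad\text{for all }z,z'\in\mathbb R^d.$$

For an equation that is continuous in its arguments, the viscosity inequalities hold on closed jets.

**Fact 2** (the standard step behind Proposition 4.3 and Lemma 6.1). *Let $u_h$ be uniformly bounded continuous functions, let $\overline u(x)=\limsup_{h\to0,\,y\to x}u_h(y)$, and let $\psi$ be continuous. Suppose $\overline u-\psi$ has a strict maximum at $x_0$ over a compact neighborhood of $x_0$, which may be the whole torus. Then, along some sequence $h\to0$, maximizers $x_h$ of $u_h-\psi$ over that set satisfy $x_h\to x_0$ and $u_h(x_h)\to\overline u(x_0)$.*
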